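# Discontinuities of the Nash Value of Two Person Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the set of Nash equilibrium payoffs can jump in a two person differential game with terminal payoffs and the Isaacs condition. There is always an equilibrium payoff $m$ with the following property: every nearby game has an equilibrium payoff close to a point that is joined to $m$ by a rising staircase of equilibrium payoffs. Along a convergent sequence of positions, this property and upper semicontinuity are the only restrictions. Any nonempty compact sets that obey them occur in a game with nine phase variables and continuous payoffs.

## 1 Introduction

This paper describes the discontinuities of the Nash value, that is, of the set of Nash equilibrium payoffs of a two person differential game. Kononenko [10] and Kleimenov [8] proved that this set is nonempty. Averboukh [1] treated it as a closed multivalued map of the position and characterized this map by a directional derivative. He also showed that the map may have no continuous selection [2, Example 3.2]. We ask which jumps it can make.

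The known continuity results give a closed graph and recover the lost equilibria from approximate ones; see Feinstein [4] and, for stochastic games, Feinstein, Rudloff and Zhang [5]. Sufficient conditions for a form of stability of equilibria of differential games are given in [6]. In finite games some connected component of mixed equilibria survives all small perturbations [7], [9]. The example in [2] shows that the analogue for the Nash value is false. Inverse problems have been solved for values of zero-sum differential games [3] and for equilibrium payoffs of bimatrix games [12].

Our main result is that, for terminal payoffs and under the Isaacs condition, an order property takes the place of connectedness. The Nash value always contains a stable set that has a least point and consists of staircases rising from this point. For instance, if the equilibrium payoff jumps from $(0,1)$ to $(1,0)$, then at the jump there is an equilibrium giving each player at most $0$. We also prove the converse. This yields a necessary and sufficient condition for given sets to be the Nash values at a convergent sequence of positions and at its limit.

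## 2 Preliminaries

A *game* consists of a system
$$\dot x=f(t,x,u,v),\qquad t\in[t_0,\vartheta_0],\quad x\in\mathbb R^n,\quad u\in P,\quad v\in Q,$$
and a continuous payoff $\sigma=(\sigma_1,\sigma_2):\mathbb R^n\to\mathbb R^2$. Player 1 chooses $u$, Player 2 chooses $v$, and Player $i$ maximizes $\sigma_i(x(\vartheta_0))$. The following assumptions of [1] are in force throughout. The sets $P,Q$ are compact. The function $f$ is continuous, Lipschitz in $x$ and of sublinear growth. The Isaacs condition holds:
$$\min_{u\in P}\max_{v\in Q}\langle s,f(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle s,f(t,x,u,v)\rangle\quad\text{for all }t,x,s.$$

We use the maximum norm, and inequalities between vectors are componentwise. For two sets, ${\rm dist}$ denotes the least distance between their points.

A *generalized control* is a measurable function of time whose values are probability measures on $P\times Q$. These controls form a weakly compact set, and the motion depends continuously on the control. Their motions are exactly the solutions of $\dot x\in{\rm co}\,f(t,x,P,Q)$.

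Let $\omega_i$ be the value of the zero-sum game in which Player $i$ maximizes $\sigma_i$ and the other player minimizes it. Put $\omega=(\omega_1,\omega_2)$. Let $\mathcal N(t_*,x_*)$ be the set of feedback Nash equilibrium payoffs at $(t_*,x_*)$, as defined in [1], [8]. We rely on two known facts. The first may be taken as the definition of $\mathcal N$.

**(F1)** ([8], [1, Section 3].) Call a motion $x(\cdot)$ from $(t_*,x_*)$ a *Nash motion* if
$$\omega(t,x(t))\le\sigma(x(\vartheta_0))\quad\text{for all }t\in[t_*,\vartheta_0].$$
Then $\mathcal N(t_*,x_*)$ is the set of payoffs of Nash motions. It is nonempty and compact.

**(F2)** ([11], [14].) The function $\omega_i$ is continuous and equals the value in nonanticipative strategies. For each position $(t_*,x_*)$ and each $\varepsilon>0$, Player $i$ has a feedback strategy that keeps $\omega_i(t,x(t))\ge\omega_i(t_*,x_*)-\varepsilon$ for all $t$. This holds for step-by-step motions from $(t_*,x_*)$ with any sufficiently fine partition and any measurable control of the opponent.

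We say that Player $i$ *guarantees* $a$ at a position if $\omega_i\ge a$ there.

## 3 Main result

**Definition 1.** A nonempty compact set $C\subset\mathbb R^2$ is a *staircase* if it is totally ordered by $\le$ and any two consecutive points of $C$ have a common coordinate. It goes *from* its least point *to* its greatest point.

Thus a staircase may rise continuously, but each of its gaps is horizontal or vertical. For a compact set $K\subset\mathbb R^2$ and $m\in K$, put
$$K^\uparrow(m)\triangleq\{J\in K:\ K\text{ contains a staircase from }m\text{ to }J\}.$$
This set has least point $m$, and it is compact by Lemma 1 below.

Let $G=(f,\sigma,t_*,x_*)$ denote a game with an initial position, and let $\mathcal N(G)$ be its Nash value. For games with the same $P,Q,n,t_0,\vartheta_0$, write $G^k\to G$ if the initial positions converge and $f^k\to f$, $\sigma^k\to\sigma$ uniformly on compact sets.

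**Definition 2.** A compact set $E\subset\mathcal N(G)$ is *stable* if ${\rm dist}(\mathcal N(G^k),E)\to0$ whenever $G^k\to G$.

**Theorem 1.** *Let $K=\mathcal N(G)$. There exists $m\in K$ such that $K^\uparrow(m)$ is stable.*

Theorem 1 is proved in Section 5.

**Corollary 1.** *There is a Nash payoff $m$ of $G$ such that, for each $\varepsilon>0$, all games close enough to $G$ have a Nash payoff $J\ge m-(\varepsilon,\varepsilon)$. If no two distinct Nash payoffs of $G$ are comparable, then $\{m\}$ is stable.*

Indeed, every point of $K^\uparrow(m)$ is at least $m$.

**Theorem 2.** *Let $K,K_1,K_2,\dots$ be nonempty compact subsets of $\mathbb R^2$. There exist a game and positions $(t^k,x^k)\to(t_*,x_*)$ with*
$$\mathcal N(t_*,x_*)=K,\qquad \mathcal N(t^k,x^k)=K_k\quad\text{for all }k$$
*if and only if the following conditions hold:*

- (C1) $\max_{J\in K_k}{\rm dist}(J,K)\to0$;
- (C2) ${\rm dist}(K_k,K^\uparrow(m))\to0$ *for some* $m\in K$.

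*In this case one can take $n=9$.*

Necessity is proved in Section 5 and sufficiency in Section 6. Taking $K_k=K$ shows that every nonempty compact subset of the plane is a Nash value.

**Corollary 2.** *Let $K^-,K,K^+$ be nonempty compact subsets of $\mathbb R^2$. The following are equivalent.*

1. *In some game, the Nash value equals $K$ at a position and has Hausdorff limits $K^-$ and $K^+$ along two sequences converging to this position.*
2. *$K^-\cup K^+\subset K$, and for some $m\in K$ the set $K^\uparrow(m)$ meets both $K^-$ and $K^+$.*

For $1\Rightarrow2$, interlace the two sequences and apply Theorem 2. For $2\Rightarrow1$, let $K_k$ alternate between $K^-$ and $K^+$.

**Remark 1.** The set in Theorem 1 cannot be reduced in general. Given $K$ and $m\in K$, take $K_k=\{e_k\}$, where the sequence $e_k\in K^\uparrow(m)$ accumulates at every point of $K^\uparrow(m)$. In the game of Theorem 2, every stable set then contains $K^\uparrow(m)$.

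**Remark 2.** Theorem 2 concerns one convergent sequence of positions. We do not describe the maps that can equal $\mathcal N$ on an open set. The payoffs we construct are only continuous, and the dimension $9$ is not claimed to be minimal.

## 4 Example

Put $\pi(t)=6t(1-t)$ on $[0,1]$ and $\pi(t)=0$ elsewhere. Consider the game
$$\dot x=\pi(t)u,\qquad \dot y=\pi(t-1)v,\qquad \dot p=0,\qquad t\in[0,2],\quad u,v\in[0,1],$$
$$\sigma_1=x(x+y+p-1),\qquad \sigma_2=1-x+y(x+y+p-2).$$
Let $\mathcal N_p$ be the Nash value at $t=x=y=0$, where $|p|<1$. In effect Player 1 chooses the final $x\in[0,1]$, and then Player 2 chooses the final $y\in[0,1]$.

On a Nash motion, $y$ maximizes $\sigma_2$ for the chosen $x$. Hence either $y=0$ and $x\le1-p$, or $y=1$ and $x\ge1-p$. Also, Player 1 guarantees $\max\{0,p\}$ by choosing $x=0$ or $x=1$. There are three cases.

- If $p<0$, then $x=y=0$, so $\mathcal N_p=\{(0,1)\}$.
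- If $p>0$, then $y=1$ and $x\ge1-p$, so $\mathcal N_p\to\{(1,0)\}$ as $p\downarrow0$.
- If $p=0$, the only candidates are $(0,1)$, $(1,0)$ and $(0,0)$.

By Corollary 2, all three candidates belong to $\mathcal N_0$. The payoff $(0,0)$ is not a limit of Nash payoffs from either side. It is present because the two staircases need a common least point.

In any game, a jump from $\{(0,1)\}$ to $\{(1,0)\}$ requires a Nash payoff $m\le(0,0)$. So the Nash value at the jump cannot be the segment joining these points. It cannot even be the convex set $\{J\in[0,1]^2:J_1+J_2\ge\varepsilon\}$ with $0<\varepsilon<1$.

For a jump from $\{(0,0)\}$ to $\{(1,1)\}$ the joining segment is possible, and so is $\{(0,0),(0,1),(1,1)\}$. No proper compact subset of the segment is possible.

## 5 Stability of the set of values

**Lemma 1.** *A Hausdorff limit of staircases is a staircase. The least and greatest points converge to those of the limit.*

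*Proof.* Let $C_k\to C$. The total order and the extreme points pass to the limit. Let $A\le B$ be consecutive points of $C$, and let $c$ be the mean of $A_1+A_2$ and $B_1+B_2$. For large $k$, take the last point of $C_k$ with $J_1+J_2\le c$ and the first with $J_1+J_2\ge c$. They converge to $A$ and $B$. Hence they are distinct and consecutive, and so have a common coordinate. The same is then true of $A$ and $B$. ∎

An affine change of time puts every game on $[0,1]$ with initial time $0$, and preserves convergence of games. For a generalized control $\mu$, let $w^G(t,\mu)$ be the value of $\omega$ at time $t$ on the motion of $G$ generated by $\mu$. This function is continuous, and $w^G(1,\mu)$ is the payoff.

Suppose $G^k\to G$. By Gronwall's inequality, with the Lipschitz constant of $f$, the motions converge uniformly over all controls and over bounded sets of initial positions. The representation by nonanticipative strategies then gives $\omega^k\to\omega$ locally uniformly. Therefore
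$$w^{G^k}\to w^G\quad\text{uniformly in }(t,\mu).\tag{1}$$

Write $w=w^G$ and $K=\mathcal N(G)$. By (F1) and compactness, for each $h>0$ and all sufficiently small $\eta>0$,
$$w(t,\mu)\le w(1,\mu)+(2\eta,2\eta)\ \text{ for all }t\quad\Longrightarrow\quad{\rm dist}(w(1,\mu),K)\le h.\tag{2}$$

For $G'=G''$, the next lemma is the usual step in the proof that equilibria exist [8], [10].

**Lemma 2.** *Let $G',G''$ be games with the same control sets. Any generalized control on $[0,t']$ extends to $[0,1]$ so that $w_1^{G'}$ and $w_2^{G''}$ are nondecreasing on $[t',1]$.*

*Proof.* Drive both systems by the same controls, and divide $[t',1]$ into $r$ equal parts. On each part, Player 1 uses the strategy (F2) for the position reached in $G'$, and Player 2 uses the one for the position reached in $G''$. Take $\varepsilon=r^{-2}$ and a common fine partition. After any division point, neither function falls more than $1/r$ below its value there. A weak limit point of these controls as $r\to\infty$ has the required property. ∎

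*Proof of Theorem 1.* Suppose that no set $K^\uparrow(m)$ is stable. We let each player protect his value in one of several perturbed games. He changes games only at a moment when his value in the new game is at its running maximum. The changes are arranged so that both players end in the same game.

*Step 1: the perturbed games.* For each $m\in K$ there are $\varepsilon_m>0$ and games $G^{m,k}\to G$ with
$${\rm dist}(\mathcal N(G^{m,k}),K^\uparrow(m))\ge2\varepsilon_m\quad\text{for all }k.$$
By Lemma 1 and compactness, there is $r_m>0$ with the following property. If a staircase lies in the $r_m$-neighbourhood of $K$ and starts within $2r_m$ of $m$, then it ends within $\varepsilon_m$ of $K^\uparrow(m)$.

Cover $K$ by finitely many open balls with centres $m$ and radii $r_m$. Take $h>0$ with $3h<r_m$ and $2h<\varepsilon_m$ for all these centres.

Call a node of the lattice $h\mathbb Z^2$ *marked* if its distance to $K$ is at most $3h$. There are finitely many marked nodes. For a marked node $c$, let $R(c)$ be the set of ends of staircases that start at $c$ and consist of marked nodes.

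Let $W$ bound $\|w\|$, and put $L=2(2W/h+1)$. Choose $\eta$ satisfying (2) and $(3L+4)\eta\le h$.

Each marked node $c$ lies within $2r_m$ of one of the centres $m$. Then $R(c)$ lies in the $\varepsilon_m$-neighbourhood of $K^\uparrow(m)$. Put $G^c=G^{m,k}$ with $k$ large, and $w^c=w^{G^c}$. Using (1), we obtain
$$\|w^c-w\|\le\eta,\qquad {\rm dist}(\mathcal N(G^c),R(c))>2h.\tag{3}$$

*Step 2: labels.* Let $A$ be a node, and let $\alpha_1,\alpha_2$ be marked nodes, called the *labels* of the players. Call $(A,\alpha_1,\alpha_2)$ *admissible* if:

- all marked nodes on the closed ray going up from $A$ belong to $R(\alpha_1)$;
- all marked nodes on the closed ray going right from $A$ belong to $R(\alpha_2)$;
- $\alpha_1=\alpha_2$ if $A$ is marked.

Every node has admissible labels. Take the first marked node on each ray, or an arbitrary label if the ray has none.

Given an admissible triple, define a label $\beta_1$ as follows. If $A+(h,0)$ is marked, put $\beta_1=\alpha_2$. Otherwise let $\beta_1$ be the first marked node above $A+(h,0)$, or an arbitrary label if there is none. The triple $(A+(h,0),\beta_1,\alpha_2)$ is admissible. In the first case this holds because $A+(h,0)\in R(\alpha_2)$, so that all marked nodes above it belong to $R(\alpha_2)$ too. Define $\beta_2$ symmetrically; then $(A+(0,h),\alpha_1,\beta_2)$ is admissible.

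*Step 3: the control.* We build a control in stages $l=0,1,\dots$. At the start of stage $l$ it is defined on $[0,\tau_l]$, and we have an admissible triple such that, for $i=1,2$,
$$w_i^{\alpha_i}(\tau_l)=\max_{[0,\tau_l]}w_i^{\alpha_i},\qquad A_i\le\max_{[0,\tau_l]}w_i\le A_i+h+3l\eta.\tag{4}$$
For $l=0$, take $\tau_0=0$ and obtain $A$ by rounding $w(0)$ down to the lattice.

By Lemma 2, extend the control so that $w_1^{\alpha_1}$ and $w_2^{\alpha_2}$ are nondecreasing on $[\tau_l,1]$. By (3) and (4), on $[0,\tau_l]$ the function $w_i^{\beta_i}$ is strictly below the threshold
$$A_i+h+(3l+2)\eta.$$
If neither of these two functions reaches its threshold on $[\tau_l,1]$, the construction ends. Otherwise let $\tau_{l+1}$ be the first time at which one does, and let $i$ be its index (take $i=1$ in a tie). Keep the control on $[0,\tau_{l+1}]$, increase $A_i$ by $h$, and replace $\alpha_i$ by $\beta_i$.

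The new triple is admissible. The equality in (4) holds for Player $i$ because the threshold is reached for the first time, and for the other player by monotonicity. The inequalities in (4), with $l+1$ in place of $l$, follow from (3).

Each $A_i$ starts above $-W-h$ and never exceeds $W$. Hence the construction ends at a stage $l\le L$.

*Step 4: the contradiction.* For the final control and triple, each $w_i^{\alpha_i}$ attains its maximum over $[0,1]$ at time $1$. So $w_i(t)\le w_i(1)+2\eta$ for all $t$, and (2) gives ${\rm dist}(w(1),K)\le h$. Moreover,
$$A_i-2\eta\le w_i(1)\le A_i+h+3(L+1)\eta,$$
so $\|w(1)-A\|\le2h-\eta$. Therefore $A$ is marked.

By admissibility, $\alpha_1=\alpha_2=c$ and $A\in R(c)$. The control thus generates a Nash motion of $G^c$. Its payoff $w^c(1)$ lies within $2h$ of $A$, which contradicts (3). ∎

*Proof of necessity in Theorem 2.* Condition (C1) follows from (1) and (2). Condition (C2) follows from Theorem 1. ∎

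## 6 A game with prescribed values

Assume (C1) and (C2). Put $K_\infty=K$, and choose $e_k\in K_k$ and $e_k'\in K^\uparrow(m)$ with $e_k-e_k'\to0$.

The last phase of our game is a continuous version of Rosenthal's centipede game [13], in which the players climb a staircase from $m$. Small costs will force them to climb to $e_k'$. Two preliminary phases select the staircase and add the other points of $K_k$.

### 6.1 The scalar system

Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set, and call its bounded complementary intervals *zones*. A zone of length $3^{-g}$ has *rank* $g$. It belongs to Player 1 if $g$ is odd and to Player 2 if $g$ is even. Its *core* is the concentric open interval of length $12^{-g}$.

Let $\rho_i(s)$ be the distance from $s$ to the complement of the zones of Player $i$. Let $d_i(s)$ be the distance to the complement of his cores, and put $d=(d_1,d_2)$. Consider the system
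$$\frac{ds}{d\tau}=\varphi(s,u,v)\triangleq uv+\rho_1(s)u+\rho_2(s)v,\qquad s(0)=0,\quad\tau\in[0,4],\quad u,v\in[0,1].\tag{5}$$
It has three properties.

- (P1) At a point of $\mathcal C$, or in one of his own zones, a player freezes $s$ by using the control $0$.
- (P2) With the control $1$, a player crosses his own core of rank $g$ in time less than $3\cdot4^{-g}$, since $\rho_i\ge\frac38\,3^{-g}$ there. These bounds sum to $3/2$ over all cores.
- (P3) If both controls equal $1$, the speed is at least $1$.

A *curve* is a continuous map $[0,\infty)\to\mathbb R^2$ that is constant on $[1,\infty)$. We use the uniform norm on curves.

A curve $\gamma$ is *adapted* if it is nondecreasing, $\gamma(0)=m$, and the following holds on each zone of Player $i$: the component $\gamma_i$ is constant, while the other component is linear on the core and constant on each side of it. An adapted curve has *rank* $g$ if it is constant on every interval that avoids the cores of rank at most $g$.

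**Lemma 3.** (a) *There is a compact set $\Gamma$ of adapted curves with $\gamma(\mathcal C)\subset K$ whose ends $\gamma(1)$ include every point of $K^\uparrow(m)$.*

(b) *Every adapted curve is the limit, as $g\to\infty$, of adapted curves of rank $g$ with the same end.*

*Proof.* (a) Let $C\subset K$ be a staircase from $m$ to $e$. Put $\gamma(0)=m$ and $\gamma(1)=e$.

Suppose that values $A\le B$ in $C$ are assigned to the ends of a closed interval of the Cantor construction. Let its middle third belong to Player $i$, and put $j=3-i$. There are points $A\le A'\le B'\le B$ of $C$ with
$$A_i'=B_i',\qquad A_j'\le\tfrac12(A_j+B_j)\le B_j'.$$
Indeed, if the $j$th coordinate takes this middle value at a point of $C$ between $A$ and $B$, use that point twice. Otherwise use the two consecutive points on either side of it. Assign $A'$ and $B'$ to the ends of the middle third.

The increment of $\gamma$ over each interval of the construction of length $3^{-g}$ is then at most $2^{-\lfloor g/2\rfloor}{\rm diam}\,K$. So $\gamma$ extends continuously to $\mathcal C$ with values in $C$, and then to an adapted curve. On zones of rank at most $g$ its slope is at most $12^g\,{\rm diam}\,K$. The curves obtained in this way are therefore equicontinuous. Let $\Gamma$ be the closure of their set.

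(b) Each interval of the construction of length $3^{2-g}$ contains cores of ranks $g-1$ and $g$, hence cores of both players. Concentrate the increment of $\gamma_1$ over this interval on one such core of Player 2, and the increment of $\gamma_2$ on one of Player 1. Leave $\gamma$ unchanged outside these intervals. ∎

Call a curve $\psi$ *idle* if:

- $\psi_1(0)<m_1$;
- $\psi_i(s)<\psi_i(a)$ whenever $(a,b)$ is a zone of Player $i$ and $a<s\le b$;
- if $s\in\mathcal C\setminus\{0\}$ is not the right end of a zone, then $\psi_1(s)<\psi_1(s')$ for all $s'\in\mathcal C$ with $s'<s$ that are close enough to $s$.

Suppose that the payoff in (5) is $\psi(s(4))$ with $\psi$ idle. If a motion ends at $s>0$, then by (P1) some player could have got more by freezing it earlier. Hence *every Nash payoff for an idle curve has $J_1<m_1$.*

Call $\psi$ *weakly idle* if the three conditions hold with nonstrict inequalities for the values of $\psi$. A convex combination of an idle and a weakly idle curve is idle if the first has positive weight. A weakly idle curve also becomes idle after subtracting any positive multiple of
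$$\Bigl(1+\int_0^s\rho_1,\ \int_0^s\rho_2\Bigr).$$

**Lemma 4.** *There is a continuous family of curves $\psi^\theta$, $\theta\in[0,2]$, such that $\{\psi^\theta:\theta\in\mathcal C\}=\{\gamma-d:\gamma\in\Gamma\}$, the curve $\psi^2$ is the constant $m-(1,0)$, and $\psi^\theta$ is idle for all other $\theta$.*

*Proof.* Every compact metric space is a continuous image of $\mathcal C$. This defines the family on $\mathcal C\cup\{2\}$.

The curve $\psi^2$ is weakly idle, and so is $\gamma-d$ for any adapted $\gamma$ of finite rank. By Lemma 3(b), all curves defined so far are limits of idle curves.

In each interval of $[0,2]\setminus(\mathcal C\cup\{2\})$, take a set of points that accumulates exactly at the two ends. To such a point $\theta$ assign an idle curve within $|\theta-\theta'|$ of $\psi^{\theta'}$, where $\theta'$ is a nearest end. Interpolate linearly between neighbouring points. ∎

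### 6.2 Forcing the players to climb

Let $\gamma$ be an adapted curve of odd rank $g\ge3$. List the cores of rank at most $g$ from left to right as $(a_l,b_l)$, $l=1,\dots,N$. In this subsection "core" means one of these. Core $N$ belongs to Player 1, and core $N-1$ to Player 2. Let $\tilde d$ equal $d$ on these cores and $0$ elsewhere.

Put $b_0=0$, $S_l=[b_l,a_{l+1}]$ for $l<N$, and $S_N=[b_N,\infty)$. Let $\delta_l$ be the bound in (P2) for core $l$. Define deadlines
$$T_0=0,\qquad T_l'=T_{l-1}+(a_l-b_{l-1})+\delta_l,\qquad T_l=T_l'+\delta_l.$$
Then $T_N\le4$. Let $\Phi$ be a Lipschitz function with $\Phi\le4$ and $\Phi=T_l'$ on $S_{l-1}$ for $l=1,\dots,N$.

Write $[r]=\min\{1,\max\{r,0\}\}$. Fix a delay $\lambda\in[0,5]$, and call $\xi=\tau+\lambda$ the *clock*. Put $B_i=\tilde d_i(s)[\xi-T_l]$ on core $l$ and $B_i=0$ off the cores. Define the costs
$$c_1=[\Phi(s)-\xi]\,(1-u)+B_1\varphi,\qquad c_2=[\Phi(s)-\xi]\,(1-v)+B_2\varphi.$$
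Thus a player pays for holding back before a deadline, and for crossing his core after a deadline. For $\varepsilon>0$, add to (5) the equations
$$\frac{dz}{d\tau}=\varepsilon\bigl(c_1,\ c_2,\ [s-b_{N-1}]\,c_1\bigr),\qquad z(0)=0\in\mathbb R^3.\tag{6}$$

Let $\chi_1(s)$ fall linearly from $1$ to $0$ on core $N-1$ and be constant on each side of it. Define $\chi_2$ in the same way with core $N$. Take the payoffs
$$\Psi_1=\gamma_1(s)-\tilde d_1(s)-\chi_1(s)(z_1+\varepsilon\lambda)-z_3,\qquad \Psi_2=\gamma_2(s)-\tilde d_2(s)-\chi_2(s)z_2.$$

**Lemma 5.** *In the game (5), (6) with payoff $\Psi$:*

(a) *if $\lambda=0$, Player 1 guarantees $m_1$ at the start;*

(b) *every Nash payoff $J$ with $J_1\ge m_1$ equals $\gamma(1)$;*

(c) *if $\lambda=5$, then on all motions $\Psi$ equals one weakly idle curve evaluated at $s$.*

*Proof.* We first show:

(∗) whenever $s$ is outside his cores, Player $i$ guarantees the current value of $\Psi_i$.

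He uses the control $1$, with one exception. If he is at the left end $a_l$ of one of his cores with $\xi>T_l'$, he switches to $0$ for good. In that case $s$ freezes and $c_i=0$. Otherwise he leaves the core before the clock shows $T_l\le4$, again at no cost. So his costs stop growing and the motion ends outside his cores. Since $\gamma_i$ is nondecreasing and $\chi_i$ is nonincreasing, (∗) follows. This proves (a).

For (b), consider a Nash motion. The functions $\gamma_i$ and $\chi_i$ are constant on each core of Player $i$ and on each $S_l$. By (∗) applied at $a_l$, the motion cannot end in core $l$, where the owner loses $\tilde d_i>0$. So it ends in some $S_l$.

On these intervals the costs lower $\Psi_1$ and $\Psi_2$ at the rates
$$\varepsilon\bigl(\chi_1(s)+[s-b_{N-1}]\bigr)c_1\qquad\text{and}\qquad\varepsilon\chi_2(s)c_2.$$
The coefficient of $c_1$ is positive for $s\ne b_{N-1}$, and that of $c_2$ is positive for $s<b_N$. By (∗), both rates vanish almost everywhere after the motion reaches $b_l$. If $l\ge1$, the rate of the owner $i$ of core $l$ vanishes already from $a_l$ on. Then $\int B_i\,ds=0$ over this core, so the motion reaches $b_l$ with $\xi\le T_l$.

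Suppose that $1\le l<N$, or that $l=0$ and $\lambda=0$. For $T_l<\xi<T_{l+1}'$ we have $s\in S_l$ and $\Phi(s)>\xi$. Hence $v=1$ almost everywhere on this interval, and $u=1$ almost everywhere on it while $s\ne b_{N-1}$. The point $b_{N-1}$ lies in a zone of Player 2, so with $v=1$ the motion leaves it at once. By (P3), the motion covers a distance of at least $T_{l+1}'-T_l$. This exceeds the length of $S_l$, a contradiction.

If $l=0$ and $\lambda>0$, then $J_1\le m_1-\varepsilon\lambda<m_1$.

If $l=N$, then $J=\gamma(1)-(z_3,0)$. When the motion first reached $b_{N-1}$, we had $\Psi_1=\gamma_1(b_{N-1})=\gamma_1(1)$. So (∗) gives $z_3=0$. This proves (b).

If $\lambda=5$, then $c_i=\tilde d_i(s)\varphi$. Hence $z$ is a fixed nondecreasing function of $s$ that varies only on the cores. The resulting curve starts at $m-(5\varepsilon,0)$ and is constant near each point of $\mathcal C$. On a zone of Player $i$, its $i$th component never exceeds its value at the left end. This proves (c). ∎

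### 6.3 Proof of sufficiency in Theorem 2

*Step 1: auxiliary games.* We define games $G(k,\theta)$ for $k\le\infty$ and $\theta\in[0,2]$. Each has the dynamics (5) together with $dz/d\tau=Z_k$, $z(0)=0$, and a payoff $F_k(\theta,s,z)$. Put $Z_\infty=0$ and $F_\infty=\psi^\theta(s)$.

For $k<\infty$, Lemmas 3 and 4 allow the following choices:

- a point $\theta_k\in\mathcal C$ and an adapted curve $\gamma$ of odd rank $g\ge3$ with $\gamma(1)=e_k'$ and $\|\gamma-\tilde d-\psi^{\theta_k}\|\le1/k$;
- a number $r\in(0,1/2)$ with $\|\psi^\theta-\psi^{\theta_k}\|\le1/k$ for $|\theta-\theta_k|\le2r$;
- a family $\bar\psi^\theta$, piecewise linear in $\theta$ and within $1/k$ of $\psi^\theta$, that is idle for $\theta<2$ and has $\bar\psi^2=\psi^2$.

Put
$$\lambda=5\bigl[\,|\theta-\theta_k|/r\,\bigr],\qquad \nu=\bigl[\,|\theta-\theta_k|/r-1\,\bigr],\qquad F_k=(1-\nu)\Psi+\nu\bar\psi^\theta(s).$$
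Let $Z_k$ be the right-hand side of (6). Choose $\varepsilon\le1/k$ so small that $\|Z_k\|$ and its Lipschitz constant in $(\theta,s)$ are at most $4^{-k}$. Then $\|z\|\le2^{1-k}$ on all motions, and $F_k-F_\infty\to0$ uniformly for such $z$. Each $F_k(2,\cdot,\cdot)$ is constant.

We claim two properties. First, for some $\theta$, Player 1 guarantees $m_1$ at the start of $G(k,\theta)$. Second, for every $\theta$, a Nash payoff of $G(k,\theta)$ with $J_1\ge m_1$ equals $e_k'$ if $k<\infty$, and lies in $K$ if $k=\infty$.

Let $k<\infty$. The first property holds at $\theta_k$ by Lemma 5(a). If $\nu=0$, the second is Lemma 5(b). If $\nu>0$, then $\lambda=5$. By Lemma 5(c), the payoff is then an idle curve or the constant $m-(1,0)$, so $J_1<m_1$.

Let $k=\infty$. For $\theta\notin\mathcal C$ we again have $J_1<m_1$. For $\theta\in\mathcal C$ the payoff is $\gamma-d$ with $\gamma\in\Gamma$, and Player 1 guarantees $m_1$ by freezing $s=0$. A Nash motion cannot end in a core, because its owner gets more by freezing at the left end of the zone. So the payoff lies in $\gamma(\mathcal C)\subset K$. This proves the claim.

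Add $e_k-e_k'$ to $F_k$ for $k<\infty$. We obtain numbers $\ell_k$, $k\le\infty$, such that:

(∗∗) Player 1 guarantees $\ell_k$ in some game $G(k,\theta)$, and every Nash payoff of any $G(k,\theta)$ with $J_1\ge\ell_k$ lies in $K_k$.

The sets $K_k$ and the functions $F_k$, for $\|z\|\le2^{1-k}$, are uniformly bounded. After an increasing affine change of the payoff scale, we may assume that all these sets and values lie in $(0,1)^2$.

*Step 2: the game.* The phase vector is $(p,q,\zeta,\theta,s,z)\in\mathbb R^9$, with $\zeta\in\mathbb R^2$ and $z\in\mathbb R^3$. Let $t\in[0,3]$, $u\in[0,1]$ and $v=(v_0,v_1,v_2)\in[0,1]^3$. With $\pi$ as in Section 4, put
$$\dot p=0,\qquad(\dot q,\dot\zeta)=\pi(t)(3v_0,v_1,v_2),\qquad\dot\theta=4\pi(t-1)u,\qquad(\dot s,\dot z)=4\pi(t-2)(\varphi,Z).$$
In the last equation the controls are $u$ and $v_0$, and $\tau=4\int_0^t\pi(t'-2)\,dt'$. The function $Z$ equals $Z_k$ at $p_k=2^{-k}$ and is linear in $p$ between these points. It equals $0$ for $p\le p_\infty=0$, and $Z_1$ for $p\ge1/2$.

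The right-hand side is bounded, continuous and Lipschitz in the phase vector. It is affine in $u$ and affine in $v$, so the minimax theorem gives the Isaacs condition.

The initial positions have $t=0$, $p=p_k$ and all other coordinates zero. Player 2 first chooses $(q,\zeta)\in[0,3]\times[0,1]^2$. Player 1 then chooses $\theta\in[0,4]$. Finally the auxiliary system runs.

Let $\Delta(p,\zeta)$ be the distance from $(p,\zeta)$ to $\bigcup_{k\le\infty}\{p_k\}\times K_k$. By (C1) this set is closed, so $\Delta(p_k,\zeta)=0$ exactly when $\zeta\in K_k$. Put
$$D_2=-[q],\qquad D_1=\begin{cases}3[q],&q\le2,\\ 3(3-q)+(q-2)\bigl(\zeta_1+\Delta(p,\zeta)\bigr),&2\le q\le3.\end{cases}$$
For $p=p_k$ define
$$\sigma=\begin{cases}(1-[q-1])\,F_k(\theta,s,z)+[q-1]\,\zeta,&0\le\theta\le2,\\ (-1,D_2),&\theta=3,\\ (D_1,D_2),&\theta=4,\end{cases}$$
and interpolate linearly in $\theta$ on $[2,3]$ and on $[3,4]$. For $\theta\ge2$ the payoff does not depend on $(s,z)$.

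This function is continuous on the closed set where $p\in\{p_k:k\le\infty\}$, $\|z\|\le2p$, $s\ge0$, and $q,\zeta,\theta$ lie in the ranges above. That set contains all terminal states reachable from our initial positions. Extend $\sigma$ to $\mathbb R^9$ by the Tietze theorem.

*Step 3: every Nash payoff at $p_k$ lies in $K_k$.* Take a Nash motion with payoff $J$ and choices $q,\zeta,\theta$. Player 2 guarantees $0$ at the start by choosing $q=0$. At time $1$, Player 1 can choose $\theta=2$ or $\theta=4$. Hence
$$J_2\ge0,\qquad J_1\ge\sigma_1|_{\theta=2}\ge0,\qquad J_1\ge D_1.$$
The second inequality excludes $2<\theta\le3$. If $\theta>3$, the first forces $q=0$. Then $J_1\le0<\sigma_1|_{\theta=2}$, which is impossible.

So $\theta\le2$ and $J_1\le1$. The third inequality now excludes $1\le q\le2$. If $q>2$, then $J=\zeta$, and $D_1\le\zeta_1$ forces $q=3$ and $\Delta=0$. Thus $J\in K_k$.

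If $q<1$, the payoff equals $F_k$ for every choice $\theta\le2$. By (∗∗), Player 1 guarantees $\ell_k$ at time $1$, so $J_1\ge\ell_k$. The last phase of the motion is a Nash motion of $G(k,\theta)$. Using (∗∗) again, we get $J\in K_k$.

*Step 4: every $\zeta\in K_k$ is a Nash payoff at $p_k$.* Let Player 2 use the constant control $(1,\zeta_1,\zeta_2)$, and let Player 1 use $u=0$. The choices are $q=3$, $\zeta$ and $\theta=0$, so the payoff is $\zeta$.

From any position on this motion, Player 2 can keep his control. Then $D_1=\zeta_1$, and Player 1 gets at most $\zeta_1$. Hence $\omega_1\le\zeta_1$ along the motion.

Up to time $1$, Player 1 can still choose $\theta=4$, so $\omega_2\le0\le\zeta_2$. After time $1$ he can keep $\theta=0$, so $\omega_2\le\zeta_2$. The motion is therefore a Nash motion.

Thus the Nash value at $p_k$ equals $K_k$ for every $k\le\infty$. ∎
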